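# The Exact Bandwidth Stability of Gaussian SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Köhler and Christmann showed that a support vector machine (SVM) with a convex Lipschitz loss moves by $\mathcal O(\sqrt{\|k_1-k_2\|_\infty})$ when its kernel $k_1$ is replaced by a nearby kernel $k_2$. We determine how far this can be improved when the bandwidth of a Gaussian kernel on $\mathbb R^d$ changes. For quantile regression, we describe all functions $g$ that occur when the prediction at a point is viewed as a function of the bandwidth. On a compact range of bandwidths, and up to a factor independent of $d$ and of the regularization parameter $\lambda$, they are precisely the functions for which $\|g\|_\infty$, $\|g'\|_{L_2}$ and $\|g'\|_{L_\infty}/\sqrt d$ are at most $1/\lambda$. A relative change $\delta$ of the bandwidth therefore has a worst-case effect of order $\min\{\sqrt d\,\delta,\sqrt\delta\}/\lambda$. For the hinge loss, the square root can be improved, but only by a subpolynomial factor: for every fixed $\lambda\le1/40$, the worst case over all dimensions is $\delta^{1/2+\Theta(1/\log\log(1/\delta))}$.

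## 1 Introduction

We consider the prediction of an output $Y$ in a closed set $\mathcal Y\subseteq\mathbb R$ from an input $X\in\mathcal X_d$, where $\mathcal X_d:=\mathbb R^d$ for $d\in\mathbb N$ and $\mathcal X_\infty:=\ell_2$. The norm of $\mathcal X_d$ is $|\cdot|$, its standard basis is $e_1,e_2,\dots$, and the distribution $\mathrm P$ of $(X,Y)$ is an arbitrary Borel probability measure. Every loss function $L:\mathcal X_d\times\mathcal Y\times\mathbb R\to[0,\infty)$ will be measurable, and convex and Lipschitz continuous in its last argument, with Lipschitz constant $|L|_1$. Our main examples are

- the *pinball loss* $\max\{q(y-u),(1-q)(u-y)\}$ with $q\in(0,1)$ and $\mathcal Y=\mathbb R$,
- the *hinge loss* $\max\{0,1-yu\}$ with $\mathcal Y=\{-1,1\}$.

Let $k_t(x,x'):=\exp(-t|x-x'|^2)$ be the Gaussian kernel with bandwidth $t^{-1/2}$, and let $H_t$ be its reproducing kernel Hilbert space (RKHS). As the inputs can be rescaled, we always take $t\ge1$. For $\lambda>0$, the SVM is
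$$f_{\mathrm P,\lambda,t}:=\arg\min_{f\in H_t}\ \mathbb E_{\mathrm P}\big[L(X,Y,f(X))-L(X,Y,0)\big]+\lambda\|f\|_{H_t}^2 .$$
It exists and is unique for every $\mathrm P$ (Christmann et al., 2009). We usually write $f_t$ for it.

Total stability concerns simultaneous changes of the distribution, the regularization parameter and the kernel. Christmann et al. (2018, Theorem 2.7) proved a bound that is linear in all three changes, for smooth losses and large $\lambda$. Köhler and Christmann (2021, Theorems 2.1 and 2.3) removed both restrictions at the price of a square root in the kernel term. For Gaussian kernels, their bound reads
$$\|f_t-f_s\|_\infty\le\frac{|L|_1}{\lambda}\Big(\frac12\|k_t-k_s\|_\infty+\sqrt{\|k_t-k_s\|_\infty}\Big).\tag{1}$$
For $\delta\in(0,1]$ we have $\delta/(2e)\le\|k_{1+\delta}-k_1\|_\infty\le\delta/e$. Hence (1) bounds the modulus
$$\omega_{d,\lambda}(\delta):=\sup_{\mathrm P}\|f_{\mathrm P,\lambda,1+\delta}-f_{\mathrm P,\lambda,1}\|_\infty$$
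by a multiple of $\sqrt\delta/\lambda$.

One motivation for (1) is that hyperparameters are chosen from the data. A pair of artificial kernels attaining (1) would say little about that situation. Moreover, Gaussian RKHSs on $\mathbb R^d$ are nested, so Christmann et al. (2018, Theorem 2.10) gives $\omega_{d,\lambda}(\delta)=\mathcal O(\delta)$ for our two losses in each fixed finite dimension. We therefore ask whether the square root is needed for Gaussian kernels, and more generally which stability statements hold for the *bandwidth path* $t\mapsto f_t$.

For the pinball loss we characterize, up to a constant factor, all paths of the prediction at a point (Theorem 2.2). It follows that (1) has the correct order precisely when $d$ is at least of order $1/\delta$. For the hinge loss the answer is different: (1) can be improved, and we find the order of the improvement in the exponent (Theorem 3.1).

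There are several related results. Cortes et al. (2010) bound the change of an SVM by the fourth root of the spectral norm of a perturbation of the kernel matrix. Govender and Sinayskiy (2026) study the margin under kernel perturbations, and Eckstein et al. (2023) study Wasserstein perturbations of $\mathrm P$ in least squares regression. Algorithms that follow kernel paths are due to Wang et al. (2007) and, with approximation guarantees, to Giesen et al. (2014). Gärtner et al. (2012) construct regularization paths with exponentially many pieces. We are not aware of an earlier characterization of bandwidth paths, or of lower bounds for the predictor that match (1) for Gaussian kernels.

Section 2 contains the general upper bounds and the results on quantile regression. Section 3 treats classification, and Section 4 is a discussion. All proofs are in the appendices.

## 2 Bandwidth stability of SVMs for quantile regression

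We begin with two restrictions that hold for every convex Lipschitz loss.

**Theorem 2.1.** *Let $d\in\mathbb N\cup\{\infty\}$, let $\mathrm P$ be a probability measure on $\mathcal X_d\times\mathcal Y$ and let $\lambda>0$. Let $L$ be convex and Lipschitz continuous, and put $\beta:=|L|_1/(2\lambda)$. Then, for all $1\le t_0<\dots<t_m$,*
$$\sum_{i=1}^m\frac{\|f_{t_i}-f_{t_{i-1}}\|_\infty^2}{t_i-t_{i-1}}\le\beta^2.\tag{2}$$
*If $d<\infty$, then also, for all $s,t\ge1$,*
$$\|f_t-f_s\|_\infty\le\beta\sqrt d\,|t-s|.\tag{3}$$

Inequality (1) bounds each summand in (2) by a multiple of $\beta^2$, whereas (2) bounds their sum. Thus a fixed distribution can attain the order in (1) on only boundedly many disjoint short intervals.

The proof of (2) takes the averaged kernel and the monotonicity argument from Köhler and Christmann (2021, Lemma A.7) and adds a telescoping step. Related arguments in parametric optimization give Hölder continuity and almost everywhere differentiability of minimizers (cf. Bonnans and Shapiro, 2000; Ross and Witt Nyström, 2018). Inequality (3) is a variant of the bound for nested RKHSs of Christmann et al. (2018), which we include for completeness.

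Our first main result says that, apart from boundedness, there are no further restrictions. Fix $T>1$ and let $I:=[1,T]$. For absolutely continuous $g:I\to\mathbb R$, define
$$\|g\|_{(d)}:=\max\Big\{\|g\|_\infty,\ \|g'\|_{L_2(I)},\ d^{-1/2}\|g'\|_{L_\infty(I)}\Big\},$$
where the last entry is omitted if $d=\infty$.

**Theorem 2.2.** *Let $L$ be the pinball loss with $q\in(0,1)$ and let $T>1$. There is a constant $c=c(q,T)>0$ with the following property. Let $d\in\mathbb N\cup\{\infty\}$, $\lambda>0$ and $z\in\mathcal X_d$. Let $\mathcal G$ be the set of functions $I\ni t\mapsto f_{\mathrm P,\lambda,t}(z)$, where $\mathrm P$ ranges over all probability measures on $\mathcal X_d\times\mathbb R$. Then*
$$\Big\{g:\|g\|_{(d)}\le\frac c\lambda\Big\}\ \subseteq\ \mathcal G\ \subseteq\ \Big\{g:\|g\|_{(d)}\le\frac1{2\lambda}\Big\}.$$
*Every $g$ in the set on the left is obtained from some $\mathrm P$ with $\mathrm P(X=z)\ge1/2$ under which $|X-z|\le2$ and $|Y|\le1/\lambda$ almost surely.*

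No approximation is involved: one distribution produces the value $g(t)$ for every $t\in I$.

The construction uses two heavy input points to make $f_t(x)$ drift with $t$ at selected places $x$. An observation $(x,f_s(x))$ then switches its coefficient in the SVM at $t=s$, provided that the switches do not reverse the drift. For the kernel $k_s$, the uniform distribution on many orthonormal vectors is almost indistinguishable from a multiple of the point mass at the origin (cf. El Karoui, 2010, for a related effect). However, the two react differently to a change of $t$, so they can switch in opposite directions and almost cancel.

Displacing the point mass by about $1/w$ leaves an effect of order $1/w$ at $z$, but only of order $1/w^2$ at the switching points. A slope $w$ therefore costs probability mass of order $w^2$ per unit of $t$ and needs about $w^2$ dimensions. These two costs correspond to (2) and (3).

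To state the consequences, call $\Gamma\subseteq[1,2]$ an *$\eta$-grid for $\mathrm P$* if for every $t\in[1,2]$ there is an $s\in\Gamma$ with $\|f_t-f_s\|_\infty\le\eta/\lambda$. We write $\mathrm P^X$ for the distribution of $X$.

**Corollary 2.3.** *Let $L$ be the pinball loss with $q\in(0,1)$, let $d\in\mathbb N\cup\{\infty\}$ and let $\lambda>0$. The following statements hold with constants depending only on $q$.*

*(i) For all $\delta\in(0,1]$,*
$$\omega_{d,\lambda}(\delta)\asymp\lambda^{-1}\min\{\sqrt d\,\delta,\sqrt\delta\}.$$
*The same is true if the supremum norm is replaced by the $L_p(\mathrm P^X)$-norm, $p\in[1,\infty)$.*

*(ii) If $d=\infty$, there are $\mathrm P$ and $z$ such that $t\mapsto f_t(z)$ is not Hölder continuous of any order greater than $1/2$ on any open subinterval of $[1,2]$.*

*(iii) For small $\eta>0$, every $\mathrm P$ has an $\eta$-grid with $\mathcal O(1/\eta)$ points. The smallest set that is an $\eta$-grid for all $\mathrm P$ has $\asymp\min\{\sqrt d/\eta,1/\eta^2\}$ points.*

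**Remark 2.4.** The lower bound in (i) is visible in finite samples. Let $\mathrm D_n$ be the empirical measure of $n$ independent observations from $\mathrm P$. Lemma A.1(i) and the formula for the variance of a mean in a Hilbert space give
$$\mathbb E\|f_{\mathrm D_n,\lambda,t}-f_{\mathrm P,\lambda,t}\|_\infty\le|L|_1/(\lambda\sqrt n).$$
If $d\ge1/\delta$ and $n$ is a large multiple of $1/\delta$, a sample from the extremal distribution thus shows an expected deviation of order $\sqrt\delta/\lambda$.

**Remark 2.5.** Localization does not remove the square root. A local SVM is the restriction to its region of the SVM for the conditional distribution on that region. Hence our lower bounds in the supremum norm also apply to localized SVMs based on a partition, as soon as one region contains a ball of radius 2.

## 3 Bandwidth stability of SVMs for classification

The preceding construction chooses the labels freely. With the hinge loss, an observation can switch only on the margin $\{|f_t|=1\}$, and this makes classification slightly more stable. For small $\delta>0$, write
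$$\ell(\delta):=\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

**Theorem 3.1.** *Let $L$ be the hinge loss.*

*(i) For every $\lambda>0$ there are $c,\delta_0>0$ such that, for all $d\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,\delta_0)$,*
$$\omega_{d,\lambda}(\delta)\le\sqrt\delta\,e^{-c\,\ell(\delta)}.$$

*(ii) There is an absolute constant $\delta_1>0$ with the following property. Let $\lambda\in(0,1/40]$, $\delta\in(0,\delta_1)$ and $d\ge\delta^{-1}e^{5\ell(\delta)}$. Then there is a finitely supported $\mathrm P$ with $|X|\le2$ almost surely and*
$$\|f_{\mathrm P,\lambda,1+\delta}-f_{\mathrm P,\lambda,1}\|_{L_1(\mathrm P^X)}\ge\sqrt\delta\,e^{-3\ell(\delta)}.$$

*In particular, for every fixed $\lambda\in(0,1/40]$ and $\delta\to0$,*
$$\sup_{d\in\mathbb N}\omega_{d,\lambda}(\delta)=\delta^{\frac12+\Theta\left(1/\log\log(1/\delta)\right)}.$$

So (1) loses more than any power of $\log(1/\delta)$ for the hinge loss, but its exponent $1/2$ cannot be increased. Part (ii) also shows that the factor $\sqrt d$ in (3) cannot be replaced by $\mathcal O(d^{a})$ with $a<1/2$.

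The reason for this rate is as follows. Write $f_1(x)=e^{-|x|^2}F(x)$. On a bounded set, the only effect of a bandwidth change without a dimension-free RKHS bound is the term $|x|^2f_1(x)$. On the margin, however, $|x|^2=\log|F(x)|$. Polynomials of degree $N$ approximate this logarithm with an exponentially small error, at a cost of $N^{\mathcal O(N)}$ in the RKHS norm. The affordable degree is $N\asymp\ell(\delta)$.

**Remark 3.2.** Some restriction on $\lambda$ is necessary in (ii). If $\lambda>1/2$, then $\|f_t\|_\infty<1$, no observation reaches the margin, and $\omega_{d,\lambda}(\delta)\le\delta$.

## 4 Discussion

The square root in the total stability theorems of Köhler and Christmann (2021) is needed already for Gaussian kernels. For quantile regression, their kernel term in the supremum norm has the correct order in both $\delta$ and $\lambda$ once $d\ge1/\delta$. It can be improved in smaller dimensions, by (3), and on average over the bandwidth, by (2). Theorem 2.2 shows that, up to constants, nothing more can be said about the prediction at a point without assumptions on $\mathrm P$. For classification, the exponent $1/2$ is still optimal, although the square root itself is not.

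These are worst-case results, and the extremal distributions depend on $\lambda$. The factor $1/\lambda$ in Theorem 2.2 uses labels of size up to $1/\lambda$. We have not determined the best dependence on $\lambda$ for labels in a fixed bounded set, which includes classification. The exact coefficient of $\ell(\delta)$ in Theorem 3.1 also remains open.

## A Auxiliary results regarding bandwidth paths

We write $\Delta_x$ for the point mass at $x$. For a finite signed measure $\mu$ on $\mathcal X_d$, let $\langle\mu,f\rangle:=\int f\,d\mu$ and
$$K_t\mu:=\int k_t(\cdot,x)\,d\mu(x),\qquad\dot K_t\mu:=\int\partial_tk_t(\cdot,x)\,d\mu(x).$$
We repeatedly use that, for $t\ge1$,
$$\|K_t\mu\|_\infty^2\le\|K_t\mu\|_{H_t}^2=\langle\mu,K_t\mu\rangle,\qquad|\partial_tk_t|\le\frac1{et},\qquad0\le\partial_t^2k_t\le1.$$

Call $\alpha\in\mathbb R$ *admissible for $f$ at $(x,y)$* if $-\alpha$ is a subgradient of $L(x,y,\cdot)$ at $f(x)$.

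- For the pinball loss, $q$ is admissible if $f(x)\le y$, and $q-1$ is admissible if $f(x)\ge y$.
- For the hinge loss, $y$ is admissible if $yf(x)\le1$, and $0$ is admissible if $yf(x)\ge1$. If $yf(x)\ne1$, there is only one admissible value.

**Lemma A.1.** *Let $L$ be convex and Lipschitz continuous, let $(X,Y)\sim\mathrm P$, and put $\Phi_t:=k_t(\cdot,X)$.*

*(i) (Christmann et al., 2009, Theorem 7.) There is a measurable function $\alpha_t$ on $\mathcal X_d\times\mathcal Y$ with $|\alpha_t|\le|L|_1$ that is everywhere admissible for $f_t$ and satisfies $f_t=\frac1{2\lambda}\mathbb E_{\mathrm P}[\alpha_t\Phi_t]$. For every probability measure $\mathrm Q$,*
$$\|f_t-f_{\mathrm Q,\lambda,t}\|_{H_t}\le\lambda^{-1}\big\|\mathbb E_{\mathrm P}[\alpha_t\Phi_t]-\mathbb E_{\mathrm Q}[\alpha_t\Phi_t]\big\|_{H_t}.$$

*(ii) Conversely, let $\alpha$ be a bounded random variable and $f:=\frac1{2\lambda}\mathbb E[\alpha\Phi_t]$. If $\alpha$ is almost surely admissible for $f$ at $(X,Y)$, then $f=f_{\mathrm P,\lambda,t}$.*

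*Proof of (ii).* For $h\in H_t$, the risk of $h$ exceeds that of $f$ by at least
$$-\mathbb E[\alpha\,(h-f)(X)]=-2\lambda\langle f,h-f\rangle_{H_t}\ge\lambda\|f\|_{H_t}^2-\lambda\|h\|_{H_t}^2.\qquad\square$$

In the situation of (i), let $\mu_t$ be the marginal on $\mathcal X_d$ of the signed measure $\alpha_t\mathrm P/(2\lambda)$. With $\beta=|L|_1/(2\lambda)$,
$$f_t=K_t\mu_t,\qquad|\mu_t|\le\beta\,\mathrm P^X,\qquad\langle\mu_t-\mu_s,f_t-f_s\rangle\le0.\tag{4}$$
The last inequality holds because subgradients are monotone. In particular, $\|f_t\|_\infty\le\beta$.

The next lemma turns a path of signed measures into a path of SVMs.

**Lemma A.2.** *Let $L$ be the pinball loss, $q_0:=\min\{q,1-q\}$, $\lambda>0$ and $z\in\mathcal X_d$. Let $\pi_1$ and $\sigma_s$, $s\in I$, be finitely supported signed measures on $\{|x-z|\le2\}$, with $\sigma_s$ measurable in $s$. Suppose that $\|\pi_1\|_{tv}+\int_I\|\sigma_s\|_{tv}\,ds\le m$ for some $m\in(0,\infty)$. Put*
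$$\pi_t:=\pi_1+\int_1^t\sigma_s\,ds,\qquad F_t:=K_t\pi_t.$$
*Assume that, for almost every $s$, every atom $x$ of $\sigma_s$ and every $t\in I\setminus\{s\}$,*
$$\operatorname{sign}(\sigma_s(\{x\}))\cdot\frac{F_t(x)-F_s(x)}{t-s}\le0.\tag{5}$$
*Let $a:=q_0/(8m)$. Then there is a $\mathrm P$ with $f_{\mathrm P,\lambda,t}=aF_t/\lambda$ for all $t\in I$. It satisfies $\mathrm P(X=z)\ge1/2$, and $|X-z|\le2$ and $|Y|\le1/\lambda$ almost surely.*

*Proof.* Put $h_t:=aF_t/\lambda$, so that $\|h_t\|_\infty<1/\lambda$. We build $\mathrm P$ from three parts and specify admissible values $\alpha_t$ for $h_t$ on each.

In the first part, $(s,x)$ is distributed according to the measure $2a\,d|\sigma_s|(x)\,ds$, and the label is $y=h_s(x)$. Set $\alpha_t:=q-1+\mathbf 1_{s\le t}$ at positive atoms of $\sigma_s$ and $\alpha_t:=q-\mathbf 1_{s\le t}$ at negative atoms. These values are admissible by (5). The $x$-marginal of this part, weighted by $\alpha_t$, is
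$$2a\Big(\rho+\int_1^t\sigma_s\,ds\Big),\qquad\text{where }\rho:=\int_I\big((q-1)\sigma_s^++q\sigma_s^-\big)\,ds.$$

The second part is the measure $2a(\pi_1-\rho)^+/q$ with label $1/\lambda$, together with $2a(\pi_1-\rho)^-/(1-q)$ with label $-1/\lambda$. The admissible values are $q$ and $q-1$, so the weighted marginal is $2a(\pi_1-\rho)$.

Since $\|\pi_1-\rho\|_{tv}\le m$, these two parts have mass at most $2am+2am/q_0\le1/2$. Divide the remaining mass between $(z,1/\lambda)$ and $(z,-1/\lambda)$ in the ratio $(1-q):q$. Its weighted marginal vanishes. The total weighted marginal is $2a\pi_t$, and Lemma A.1(ii) gives $f_{\mathrm P,\lambda,t}=h_t$. $\square$

The building blocks for $\sigma_s$ are provided by the following lemma.

**Lemma A.3.** *There is a constant $C_0=C_0(T)$ with the following property. For every $d\in\mathbb N\cup\{\infty\}$ there are a point $z\in\mathcal X_d$ and finitely supported signed measures $A$ and $\theta^\varepsilon_{s,w}$ on $\{|x-z|\le2\}$. Here $\varepsilon\in\{-1,1\}$, $s\in I$, and $w$ is a real number with $1\le w\le2\sqrt d$. The measures $\theta^\varepsilon_{s,w}$ are measurable in $(s,w)$, and for all values of the parameters and all $t\in I$:*

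**(G1)** *$\|A\|_{tv}=2$, $K_tA(z)=0$, $\|\theta^\varepsilon_{s,w}\|_{tv}\le C_0w$ and $K_s\theta^\varepsilon_{s,w}(z)=\varepsilon$.*

**(G2)** *$\operatorname{sign}(\theta^\varepsilon_{s,w}(\{x\}))\cdot\dot K_tA(x)\le-1/C_0$ at every atom $x$ of $\theta^\varepsilon_{s,w}$.*

**(G3)** *$|K_t\theta^{\varepsilon'}_{t,w'}(x)|\le C_0(1/w+1/w')$ at every atom $x$ of $\theta^\varepsilon_{s,w}$.*

*Proof.* For $d\le2$, take $z:=0$, $A:=\Delta_{e_1}-\Delta_{-e_1}$ and $\theta^\varepsilon_{s,w}:=\varepsilon e^s\Delta_{-\varepsilon e_1}$. Then (G1) is immediate, (G2) follows from $\dot K_tA(-\varepsilon e_1)=-4\varepsilon e^{-4t}$, and (G3) follows from $w<3$.

Now let $d\ge3$, and let $C$ denote constants depending only on $T$. Take $z:=e_1/2+e_2$ and $A:=\Delta_0-\Delta_{e_1}$. Then $K_tA(z)=0$ because $|z|=|z-e_1|$. Put
$$n:=\min\{\lceil w^2\rceil,d-2\},\qquad b:=-\frac{\varepsilon e^{-T}}w,\qquad\tilde\theta:=\frac1n\sum_{j=3}^{n+2}\Delta_{e_j}-e^{-s+sb^2}\Delta_{be_2}.$$
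All atoms lie within distance 2 of $z$. Since $w^2\le4d\le12(d-2)$, we have $n\ge w^2/12$. Direct calculation gives
$$K_s\tilde\theta(x)=e^{-s|x|^2-s}\Big(\frac1n\sum_{j=3}^{n+2}e^{2sx_j}-e^{2sbx_2}\Big).\tag{6}$$
Thus $K_s\tilde\theta(z)=e^{-9s/4}(1-e^{2sb})$ has sign $\varepsilon$ and modulus at least $1/(Cw)$. The measure $\theta^\varepsilon_{s,w}:=\tilde\theta/|K_s\tilde\theta(z)|$ therefore satisfies (G1).

Property (G2) holds because, for $j\ge3$,
$$\dot K_tA(e_j)=-e^{-t}(1-2e^{-t})\le-\frac1C,\qquad\dot K_tA(be_2)=e^{-tb^2}\big(e^{-t}-b^2(1-e^{-t})\big)\ge\frac1C.$$

For (G3), use (6) with the parameters $t,n',b'$ of $\theta^{\varepsilon'}_{t,w'}$. At $x=e_j$ with $j\ge3$, the bracket equals $0$ or $(e^{2t}-1)/n'\le C/w'^2$. At $x=be_2$, its modulus is $|1-e^{2tbb'}|\le C/(ww')$. The normalizing factor is at most $Cw'$, which gives (G3). $\square$

## B Proofs

### B.1 Proofs for Section 2

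*Proof of Theorem 2.1.* For $s<t$, put $\nu:=\mu_t-\mu_s$, $\bar\mu:=(\mu_s+\mu_t)/2$ and $\bar K:=(K_s+K_t)/2$. Then
$$f_t-f_s=\bar K\nu+(K_t-K_s)\bar\mu.\tag{7}$$
The kernel $(k_s+k_t)/2$ equals 1 on the diagonal. Hence (4) and (7) give
$$\|\bar K\nu\|_\infty^2\le\langle\nu,\bar K\nu\rangle\le\langle\nu,(K_s-K_t)\bar\mu\rangle=\frac12\iint(k_s-k_t)\,d(\mu_t\otimes\mu_t-\mu_s\otimes\mu_s).$$

Let $U_i$ and $V_i$ be the two summands in (7) for $(s,t)=(t_{i-1},t_i)$. Put $D_i:=(k_{t_{i-1}}-k_{t_i})/(t_i-t_{i-1})$ for $1\le i\le m$, and $D_0:=D_{m+1}:=0$. Since $k_t$ is convex and nonincreasing in $t$, we have $1/e\ge D_1\ge\dots\ge D_m\ge0$ pointwise. Summation by parts and $|\mu_{t_i}|\le\beta\mathrm P^X$ yield
$$\sum_{i=1}^m\frac{\|U_i\|_\infty^2}{t_i-t_{i-1}}\le\frac12\sum_{i=0}^m\iint(D_i-D_{i+1})\,d\mu_{t_i}\,d\mu_{t_i}\le\frac{\beta^2}2\iint\sum_{i=0}^m|D_i-D_{i+1}|\,d\mathrm P^Xd\mathrm P^X\le\frac{\beta^2}e.$$
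Moreover, $\|V_i\|_\infty\le\beta\int_{t_{i-1}}^{t_i}(er)^{-1}dr$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^m\frac{\|V_i\|_\infty^2}{t_i-t_{i-1}}\le\beta^2\int_1^\infty\frac{dr}{(er)^2}=\frac{\beta^2}{e^2}.$$
Minkowski's inequality and $e^{-1/2}+e^{-1}<1$ prove (2).

For (3), let $p_t$ be the density of $\mathcal N(0,2t\,\mathrm{Id}_d)$, so that $k_t(x,x')=\int e^{i\langle\xi,x-x'\rangle}p_t(\xi)\,d\xi$. Write $p:=(p_s+p_t)/2$ and $\hat\mu(\xi):=\int e^{-i\langle\xi,x\rangle}d\mu(x)$. By (7),
$$(f_t-f_s)(x)=\int e^{i\langle\xi,x\rangle}\phi(\xi)p(\xi)\,d\xi,\qquad\text{where }\phi:=\hat\nu+\psi,\quad\psi:=\frac{p_t-p_s}p\,\hat{\bar\mu}.$$
The last inequality in (4) says that $\langle\phi,\hat\nu\rangle_{L_2(p)}\le0$. Hence $\|\phi\|_{L_2(p)}\le\|\psi\|_{L_2(p)}$. With $r:=\log(t/s)\le t-s$, we obtain
$$\|f_t-f_s\|_\infty^2\le\beta^2\int\frac{(p_t-p_s)^2}p\le4\beta^2\int(\sqrt{p_t}-\sqrt{p_s})^2=8\beta^2\big(1-\cosh(r/2)^{-d/2}\big)\le\frac{\beta^2dr^2}2.$$
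The last step uses $1-e^{-v}\le v$ and $\log\cosh v\le v^2/2$. $\square$

*Proof of Theorem 2.2.* Let $g\in\mathcal G$. By (2) and the Cauchy–Schwarz inequality, $g$ is absolutely continuous. Fatou's lemma, applied along partitions with mesh tending to zero, gives $\|g'\|_{L_2(I)}\le\beta$. Together with (3), (4) and $|L|_1\le1$, this proves the second inclusion.

For the first inclusion, we may assume by translation that $z$ is the point of Lemma A.3. Let $\|g\|_{(d)}\le1$. We construct measures as in Lemma A.2 with $F_t(z)=g(t)$ and with $m$ depending only on $T$. The theorem then follows with $c=q_0/(8m)$. All constants $C,C_1$ below depend only on $T$.

*Step 1: The choice of $w$.* Define the maximal function
$$W(s):=\sup_{t\in I\setminus\{s\}}\frac1{t-s}\int_s^t\big(1+|g'(r)|\big)\,dr.$$
It is measurable, $1\le W\le1+\sqrt d\le2\sqrt d$, and $1+|g'|\le W$ almost everywhere. The Hardy–Littlewood maximal operator is bounded on $L_2(\mathbb R)$ (Stein, 1970, Chapter I, Theorem 1), so $\|W\|_{L_2(I)}\le C$.

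For $v\in\mathbb R$, put
$$\sigma_s[v]:=v^+\theta^{+1}_{s,W(s)}+v^-\theta^{-1}_{s,W(s)},$$
and put $\sigma_s[v]:=0$ on the null set where $W(s)=\infty$. By (G1), for almost every $s$,
$$K_s\sigma_s[v](z)=v,\qquad\|\sigma_s[v]-\sigma_s[\tilde v]\|_{tv}\le C_0W(s)|v-\tilde v|.\tag{8}$$

*Step 2: A Volterra equation.* For continuous $v:I\to\mathbb R$, define
$$(\mathcal Tv)(t):=-\int_1^t\dot K_t\sigma_s[g'(s)+v(s)](z)\,ds.$$
Since $\int_IW|g'|\le C$ and $\int_IW\le C$, the function $\mathcal Tv$ is continuous by dominated convergence, and $\|\mathcal T0\|_\infty\le C$. By (8),
$$|\mathcal Tv-\mathcal T\tilde v|(t)\le C_0\int_1^tW(s)|v(s)-\tilde v(s)|\,ds.$$
So $\mathcal T$ is a contraction with constant $1/2$ for the norm $\sup_t|v(t)|\exp(-2C_0\int_1^tW)$. This norm is equivalent to $\|\cdot\|_\infty$ with constants depending only on $T$. Hence $\mathcal T$ has a fixed point $v$ with $\|v\|_\infty\le C$.

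Put $u:=g'+v$ and $\sigma_s:=\sigma_s[u(s)]$. Then
$$|u|\le C(1+|g'|),\qquad\int_I\|\sigma_s\|_{tv}\,ds\le C\int_IW^2\le C.\tag{9}$$

*Step 3: The value at $z$.* Let $\pi_1:=\Lambda A+g(1)\Delta_z$, where $\Lambda>0$ will be chosen below, and define $F_t$ as in Lemma A.2. By Fubini's theorem, $t\mapsto F_t(x)$ is absolutely continuous for every $x$, with derivative
$$\partial_tF_t(x)=\Lambda\dot K_tA(x)+\dot K_t\Big(g(1)\Delta_z+\int_1^t\sigma_r\,dr\Big)(x)+K_t\sigma_t(x).\tag{10}$$
At $x=z$, the three terms equal $0$, $-v(t)$ and $u(t)$, so their sum is $g'(t)$. Since $F_1(z)=g(1)$, we have $F_t(z)=g(t)$ for all $t\in I$.

*Step 4: The sign condition.* Let $x$ be an atom of $\sigma_s$ and let $t\ne s$. We average (10) over the interval between $s$ and $t$. The second term is bounded by $C$ because of (9). By (G3), (9) and the properties of $W$, the average of the third term has modulus at most
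$$\frac C{t-s}\int_s^t\big(1+|g'(r)|\big)\Big(\frac1{W(s)}+\frac1{W(r)}\Big)\,dr\le2C.$$
By (G2), the left-hand side of (5) is therefore at most $-\Lambda/C_0+C_1$, where $C_1$ does not depend on $\Lambda$. The choice $\Lambda:=C_0C_1$ gives (5). Finally, (9) allows $m=2\Lambda+1+C$. $\square$

*Proof of Corollary 2.3.* Let $c=c(q,2)$ be the constant of Theorem 2.2.

(i) The upper bound follows from (2) with $m=1$ and from (3). For the lower bound, apply Theorem 2.2 to
$$g(t):=\frac c\lambda\min\{\sqrt d,\delta^{-1/2}\}\cdot\min\{t-1,\delta\}.$$
Since $\mathrm P(X=z)\ge1/2$, we get $\|f_{1+\delta}-f_1\|_{L_1(\mathrm P^X)}\ge g(1+\delta)/2$.

(ii) The function $h(r):=|r|^{-1/2}/\log(e+1/|r|)$ belongs to $L_2([-1,1])$, and $\delta^{-a}\int_0^\delta h\to\infty$ as $\delta\to0$ for every $a>1/2$. Let $(r_j)$ enumerate the rationals in $(1,2)$. Apply Theorem 2.2 to a small positive multiple of a primitive of $\sum_j2^{-j}h(\cdot-r_j)$.

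(iii) By (2) and the Cauchy–Schwarz inequality, the continuous path $(f_t)_{t\in[1,2]}$ has length at most $1/(2\lambda)$ in the supremum norm. This gives the first claim. By Theorem 2.1, an equidistant grid with mesh at most $\max\{\eta/\sqrt d,\eta^2\}$ works for all $\mathrm P$.

Conversely, a set $\Gamma$ of $m$ points misses an open interval of length $2\delta:=1/(m+1)$. Let $g$ be the tent function on this interval with slopes $\pm(c/\lambda)\min\{\sqrt d,(2\delta)^{-1/2}\}$. It vanishes on $\Gamma$ and belongs to $\mathcal G$. If $\Gamma$ is an $\eta$-grid for all $\mathrm P$, then $c\min\{\sqrt d\,\delta,\sqrt{\delta/2}\}\le\eta$. This is the claimed lower bound on $m$. $\square$

### B.2 Proofs for Section 3

*Proof of Theorem 3.1(i).* In this proof, all constants depend only on $\lambda$, and $\delta$ is sufficiently small in terms of $\lambda$. Fix $d$ and $\mathrm P$. Put $t:=1+\delta$, $\nu:=\mu_t-\mu_1$ and $\eta:=\|K_1\nu\|_{H_1}$, and note that $\|\nu\|_{tv}\le2\beta$. We have $f_t-f_1=K_1\nu+(K_t-K_1)\mu_t$. By (4) and Taylor's formula,
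$$\|f_t-f_1\|_\infty\le\eta+\beta\delta,\qquad\eta^2\le\langle\nu,(K_1-K_t)\mu_t\rangle\le\delta\langle\nu,Q\rangle+C\delta^2,\tag{11}$$
where $Q(x):=\int|x-x'|^2k_1(x,x')\,d\mu_t(x')$. We will show that, for every integer $N\ge2$,
$$|\langle\nu,Q\rangle|\le N^{CN}\eta+Ce^{-cN}+C\sqrt\delta.\tag{12}$$

*Step 1: The support of $\nu$.* By (2), $\|f_t-f_1\|_\infty\le\beta\sqrt\delta$. Let
$$S:=\big\{x:\big||f_1(x)|-1\big|\le\beta\sqrt\delta\big\}.$$
For $x\notin S$, the numbers $yf_1(x)-1$ and $yf_t(x)-1$ are nonzero and have the same sign, so $\alpha_1(x,y)=\alpha_t(x,y)$. Thus $\nu$ is concentrated on $S$, and we may assume $S\ne\emptyset$.

Choose $R_0\ge1$ with $\beta e^{-R_0^2}\le1/4$. For $x\in S$, (4) gives
$$\tfrac12\le|f_1(x)|\le\beta\,\mathrm P(|X-x|\le R_0)+\tfrac14.$$
So a subset of $S$ with mutual distances greater than $2R_0$ has at most $4\beta$ points. A maximal such subset yields a cover of $S$ by at most $4\beta$ closed balls of common radius $R=2R_0$.

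As long as two centres are closer than $20R$, delete one of them and multiply $R$ by 21. We end with a cover of $S$ by at most $4\beta$ balls of radius $R\in[1,C]$ whose centres are at least $20R$ apart. It suffices to prove the bound in (12) for the integral over one of these balls, $B_0$. After a translation, $B_0$ is centred at the origin.

*Step 2: Power series.* Consider series $p(x)=\sum_m\langle T_m,x^{\otimes m}\rangle$ with coefficients in the Hilbert tensor powers of $\mathcal X_d$, and put $[p]_r:=\sum_m\|T_m\|r^m$. Products of series are formed with tensor products of the coefficients. Then $[p\tilde p]_r\le[p]_r[\tilde p]_r$, and $|p(x)|\le[p]_r$ for $|x|\le r$. Expanding the kernel gives
$$\eta^2=\sum_{m\ge0}\frac{2^m}{m!}\Big\|\int e^{-|x|^2}x^{\otimes m}\,d\nu(x)\Big\|^2.$$
Consequently, if $p$ has degree at most $M$, then
$$\Big|\int e^{-|x|^2}p(x)\,d\nu(x)\Big|\le\sqrt{M!}\,[p]_1\,\eta.\tag{13}$$

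*Step 3: Approximation of $Q$ on $S\cap B_0$.* We have $Q(x)=e^{-|x|^2}(|x|^2F(x)+G(x))$ with
$$F(x):=\int e^{2\langle x,x'\rangle-|x'|^2}d\mu_t(x'),\qquad G(x):=\int\big(|x'|^2-2\langle x,x'\rangle\big)e^{2\langle x,x'\rangle-|x'|^2}d\mu_t(x').$$
Expanding the exponential shows that
$$[F]_{2R}+[G]_{2R}\le\beta\sup_{a\ge0}(1+a^2+4Ra)e^{4Ra-a^2}\le C.$$
Furthermore, $e^{-|x|^2}F(x)=K_1\mu_t(x)$ and $\|K_1\mu_t-f_1\|_\infty\le2\beta\sqrt\delta$. On $S\cap B_0$ we therefore have
$$\big||x|^2-\log|F(x)|\big|\le C\sqrt\delta,\qquad\tfrac12\le|F(x)|\le E:=2e^{R^2}.$$
Using $\log|v|=\log E-\sum_{j\ge1}(1-v^2/E^2)^j/(2j)$ for $0<|v|\le E$, define
$$\Psi:=G+F\cdot\Big(\log E-\sum_{j=1}^N\frac{(1-F^2/E^2)^j}{2j}\Big).$$
Then $[\Psi]_{2R}\le C^N$, and $|Q-e^{-|x|^2}\Psi|\le Ce^{-cN}+C\sqrt\delta$ on $S\cap B_0$.

Let $p_0$ be the truncation of $\Psi$ at degree $M_0$, where $M_0$ is a sufficiently large constant multiple of $N$. Then $[p_0]_R\le e^{M_0}$, and $|\Psi-p_0|\le2^{-M_0}[\Psi]_{2R}\le e^{-N}$ on $B_0$.

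*Step 4: Removing the other balls.* Let $B_1,\dots,B_J$ be the other balls, with centres ordered so that $|z_1|\le\dots\le|z_J|$. We multiply $p_0$ successively by cutoffs made from Bernstein polynomials of a step function. Suppose that $p_{j-1}$ has degree at most $M:=25^{j-1}M_0$ and that $[p_{j-1}]_R\le e^M$. Put
$$\rho:=\frac R{|z_j|}\le\frac1{20},\qquad y(x):=\frac{\langle x,z_j\rangle}{|z_j|^2},\qquad w:=2y^2-y^4,\qquad n:=3M,$$
$$\chi:=\sum_{i=0}^n\binom{2n}iw^i(1-w)^{2n-i},\qquad p_j:=\chi\,p_{j-1}.$$
The cutoff $\chi$ has three properties.

- On $B_0\cup\dots\cup B_j$ we have $|y|\le1+\rho\le\sqrt2$, so $w$ and $\chi$ take values in $[0,1]$.
- On $B_0$ we have $w\le2\rho^2$, so $1-\chi\le(4w)^n\le\rho^n$.
- On $B_j$ we have $1-w=(1-y^2)^2\le5\rho^2$, so $\chi\le(4(1-w))^n\le\rho^n$.

On $B_0\cup B_j$ we have $|x|\le2R/\rho$, and hence $|p_{j-1}|\le(2e/\rho)^M\le\rho^{-2M}$. Since $\rho^M\le e^{-N}$, it follows that $|p_j-p_{j-1}|\le e^{-N}$ on $B_0$ and $|p_j|\le e^{-N}$ on $B_j$. Also $|p_j|\le|p_{j-1}|$ on $B_1\cup\dots\cup B_{j-1}$. Finally, $\chi$ has degree at most $8n$, and $[y]_R\le1$ gives $[\chi]_R\le7^{2n}\le e^{8n}$. So the induction continues with $M+8n=25M$.

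The resulting polynomial $p_J$ has degree at most $CN$ and satisfies $[p_J]_1\le e^{CN}$. It differs from $p_0$ by at most $Je^{-N}$ on $B_0$, and its modulus is at most $e^{-N}$ on the other balls. By (13),
$$\Big|\int_{B_0}e^{-|x|^2}p_0\,d\nu\Big|\le N^{CN}\eta+Ce^{-N}.$$
Together with Step 3, this proves (12).

*Step 5: The choice of $N$.* Solving the quadratic inequality given by (11) and (12), we find constants $C_1\ge1$ and $c_1>0$ with
$$\eta\le C_1\big(\delta N^{C_1N}+\sqrt\delta\,e^{-c_1N}+\delta^{3/4}\big).$$
Take $N:=\lfloor\ell(\delta)/(4C_1)\rfloor$. Then $\log N\le\log\log(1/\delta)$, so $N^{C_1N}\le\delta^{-1/4}$. Since $\ell(\delta)\to\infty$ and $\ell(\delta)=o(\log(1/\delta))$, the assertion follows from (11). $\square$

*Proof of Theorem 3.1(ii).* In this proof, all constants are absolute and $\delta\le1/2$ is sufficiently small. Put $t:=1+\delta$ and $N:=\lceil2\ell(\delta)\rceil$.

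*Step 1: The SVM for $k_1$.* Let $A:=4(\Delta_{e_1/4}-\Delta_{-e_1/4})$. Then
$$K_sA(x)=e^{-s|x|^2}F_s(x_1),\qquad F_s(u):=8e^{-s/16}\sinh(su/2).$$
The function $h_1:=K_1A$ will be the SVM for $k_1$. It satisfies $|h_1(\pm e_1/4)|=4(1-e^{-1/4})<0.9$. For $u\in[1/2,1]$ we have $F_1(u)<4$ and
$$e^{-u^2}F_1(u)\ge4e^{-1/16}ue^{-u^2}\ge4e^{-17/16}>e^{1/4}.\tag{14}$$
For $i,j\in\{0,\dots,N\}$, define
$$u_i:=\frac12+\frac i{2N},\qquad\rho_i:=F_1(u_i)^{-t},\qquad\kappa_{ij}:=\rho_i\rho_je^{2tu_iu_j},\qquad D_i:=\rho_iF_t(u_i)-1.$$
Then $\rho_i\in[1/16,1]$, and $0<\kappa_{ij}\le1$ by (14). Every point $x$ with $x_1=u_i$ and $|x|^2=\log F_1(u_i)$ satisfies
$$h_1(x)=1,\qquad K_tA(x)=1+D_i.\tag{15}$$
Such points exist by (14). Hence $|D_i|\le\|A\|_{tv}\,\delta/e\le3\delta$.

*Step 2: A quadratic program.* Let $v$ minimize $\frac12v^\top\kappa v+D^\top v$ subject to $\sum_i|v_i|\le1$. Put $G:=\kappa v+D$ and $\vartheta:=\max_i|G_i|$. By first-order optimality, $v$ also minimizes $\tilde v\mapsto G^\top\tilde v$ on the same set, so $G^\top v=-\vartheta$. This implies $v^\top\kappa v\le3\delta$. If $\vartheta>0$, it also implies
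$$\sum_i|v_i|=1,\qquad G_i=-\vartheta\operatorname{sign}(v_i)\quad\text{whenever }v_i\ne0.\tag{16}$$

We claim that
$$\vartheta\ge\vartheta_0:=\delta\,10^{-N}.\tag{17}$$
With $c_0:=4e^{-1/16}>1$, we have $F_1(u)=c_0e^{u/2}(1-e^{-u})$. The binomial series gives
$$F_1(u)^t=c_0^t\sum_{j\ge0}a_je^{-(j-t/2)u},\qquad a_j:=(-1)^j\binom tj.$$
For $j\ge2$, we have $a_j=t\delta\prod_{m=2}^{j-1}(m-t)/j!>0$. For $j\ge3$, the product is at least $(j-3)!/2$, so $a_j\ge\delta/(2j^3)$. Now
$$\frac{G_i}{\rho_i}=\sum_{j=0}^Nv_j\rho_je^{2tu_ju_i}+F_t(u_i)-F_1(u_i)^t=E(u_i)-c_0^t\sum_{j\ge2}a_je^{-(j-t/2)u_i}.$$
Here $E$ is a linear combination of functions $e^{\xi u}$ with $|\xi|\le3$, and the moduli of its coefficients sum to at most $C$.

Multiply this identity by $(-1)^i\binom Ni$ and sum over $i$. This operation maps $e^{\xi u}$ to $e^{\xi/2}(1-e^{\xi/(2N)})^N$. The contribution of $E$ therefore has modulus at most $C(2/N)^N$. All terms of the series over $j\ge2$ contribute with the same sign, so we may keep only $j=2N+1$. As $(1-e^{-1})/e>0.23$, we obtain
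$$16\cdot2^N\vartheta\ge\frac{\delta\,e^{-N-1/2}(1-e^{-1})^N}{2(2N+1)^3}-C\Big(\frac2N\Big)^N\ge\frac{\delta\cdot0.23^N}{4(2N+1)^3}-C\Big(\frac2N\Big)^N.$$
By the choice of $N$, the first term on the right is $\delta^{1+o(1)}$ and the second is $\delta^{2+o(1)}$. Since $0.23/2>1/10$, this proves (17).

*Step 3: The SVM for $k_t$.* Let $b\in(0,1/2]$, $n:=\lceil b^{-2}\rceil$ and $\varepsilon_i:=\operatorname{sign}(v_i)$. For $l=3,\dots,n+2$, define
$$x_{i,l}:=u_ie_1+\varepsilon_ibe_2+r_ie_l,$$
where $r_i\ge0$ is chosen so that $|x_{i,l}|^2=\log F_1(u_i)<\log4$. This is possible by (14). Put
$$\nu:=\sum_{i=0}^N\frac{v_i}n\sum_{l=3}^{n+2}\Delta_{x_{i,l}},\qquad h_t:=K_t(A+\nu).$$
Then
$$K_t\nu(x_{i,l})=\sum_jv_j\kappa_{ij}\,e^{2t\varepsilon_i\varepsilon_jb^2}\Big(1+\frac{e^{2tr_ir_j}-1}n\Big).$$
This differs from $(\kappa v)_i$ by at most $C_1b^2$, for an absolute constant $C_1\ge1$. Fix $b^2:=\vartheta_0/(2C_1)$. Since $2\log10<5$, we have $n+2\le\delta^{-1}e^{5\ell(\delta)}\le d$, so all points lie in $\mathcal X_d$.

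By (15), $|h_t(x_{i,l})-1-G_i|\le\vartheta_0/2$. Hence (16) and (17) give
$$h_t(x_{i,l})<1\ \text{ if }v_i>0,\qquad h_t(x_{i,l})>1\ \text{ if }v_i<0.\tag{18}$$
Moreover, $\langle\nu,K_t\nu\rangle\le v^\top\kappa v+\vartheta_0/2\le4\delta$. Therefore $\|h_t-h_1\|_\infty\le2\sqrt\delta+3\delta<0.1$.

*Step 4: The distribution.* The table defines $\mathrm P$, together with values $\alpha_1$ and $\alpha_t$.

| observation | mass | $\alpha_1$ | $\alpha_t$ |
|---|---|---|---|
| $(ye_1/4,\,y)$ for $y=\pm1$ | $8\lambda$ each | $y$ | $y$ |
| $(x_{i,l},1)$ with $v_i>0$ | $2\lambda v_i/n$ | $0$ | $1$ |
| $(x_{i,l},1)$ with $v_i<0$ | $-2\lambda v_i/n$ | $1$ | $0$ |
| $(x_{i,l},-1)$ with $v_i<0$ | $-2\lambda v_i/n$ | $-1$ | $-1$ |
| $(e_2,y)$ and $(-e_2,y)$ for $y=\pm1$ | a quarter of the rest each | $y$ | $y$ |

The first four rows have total mass at most $20\lambda\le1/2$. The values $\alpha_1$ and $\alpha_t$ are admissible for $h_1$ and $h_t$, respectively. In the three middle rows, this follows from (15) and (18). In the first and last rows, it follows from $|h_1|<0.9$ and $|h_t|<1$ at these points.

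The marginals of $\alpha_1\mathrm P/(2\lambda)$ and $\alpha_t\mathrm P/(2\lambda)$ are $A$ and $A+\nu$. By Lemma A.1(ii), $f_{\mathrm P,\lambda,1}=h_1$ and $f_{\mathrm P,\lambda,t}=h_t$.

Both $h_1$ and $K_tA$ vanish at $\pm e_2$. By (16),
$$h_t(e_2)-h_t(-e_2)=2e^{-t}\sinh(2tb)\sum_i|v_i|\rho_i\ge\frac b{30}.$$
Each of the inputs $\pm e_2$ has probability at least $1/4$. Since $\log10<3$, we conclude that
$$\|h_t-h_1\|_{L_1(\mathrm P^X)}\ge\frac b{120}=\frac{\sqrt\delta\,10^{-N/2}}{120\sqrt{2C_1}}\ge\sqrt\delta\,e^{-3\ell(\delta)}.\qquad\square$$
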